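\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{float}
\usepackage{amsmath,amsthm,amssymb}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lberr}{\mathrm{lberr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sumhard}{\sum_{\mathrm{hard}}}

\begin{document}

\title{The Price of a Fair Leaderboard:\\ Every Account Changes the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng advises that a leaderboard should react only to new records and should merge close scores into ties. The resulting simplified Ladder has error $O((M\log k/n)^{1/3})$ on $n$ validation samples, against a participant with $M$ accounts and $k$ submissions. We determine how well any leaderboard of this kind can do. Call a leaderboard \emph{fair} if a displayed score moves only when the account breaks its own validation record, and if equal records are displayed equally. Up to logarithmic factors, the optimal error of a fair leaderboard is
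\[
\min\left\{ \frac{k^{M/(2M+1)}}{\sqrt n},\ \sqrt[3]{\frac Mn},\ 1\right\}.
\]
The exponent of $k$ thus runs through $\frac13,\frac25,\frac37,\ldots$ as accounts are added. The lower bound is an attack that looks only at whether the display has moved. The upper bound uses a Ladder with secret rungs. For $k\ge M^2n$, Zheng's bound is optimal among fair leaderboards up to an absolute constant.
\end{abstract}

\section{Introduction}

The host of a machine learning competition scores submissions on a validation set and publishes the results on a leaderboard. Each published number says something about that set. A participant who keeps submitting can collect this information and obtain a score that his model does not deserve.

Blum and Hardt \cite{blum} limited this leak with the Ladder, which reports only clear improvements. Zheng \cite{zheng} reached the same design from two pieces of advice: give feedback only when a participant beats his own best score, and let close scores tie. The outcome is the \emph{simplified Ladder}, which displays the best validation score of each account, rounded to a multiple of $\eta$. Zheng also allowed a participant to hold $M$ accounts, proved the error bound $O((M\log k/n)^{1/3})$, and left open whether it is tight.

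Later work obtained better rates by adding fresh noise at every submission. Hardt's Shaky Ladder \cite{hardt} has error $\tilde O(n^{-2/5})$ for one account,\footnote{$\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(nk)$. They hide no dependence on $M$.} and Allouah and Duchi \cite{allouah} extended it to benchmarks with several criteria. Gribelyuk et al.\ \cite{gribelyuk} answer $k$ adaptive queries on any finite domain with error $\tilde O(1/\sqrt n+\sqrt k/n)$. This gives leaderboard error $\tilde O(n^{-1/2})$ for $k\le n$, whatever the number of accounts. These mechanisms give up something that participants expect, since two teams that send the same file may receive different scores.

The closest lower bound is also due to Hardt \cite{hardt}. It shows that the exponent $1/3$ cannot be beaten by a \emph{faithful} leaderboard, meaning one whose newly displayed scores lie within $1/(2\sqrt n)$ of the validation scores. It concerns one account, and its attack reads the displayed values to that precision. A host who rounds to $\eta\gg n^{-1/2}$, as the simplified Ladder does, falls outside its hypothesis.

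Several questions therefore remain. Can a host who follows Zheng's advice escape the cube root by a cleverer or secret way of rounding? Are the factors $M$ and $\log k$ necessary? How much does a limit on submissions help? When submissions are limited, what is a second account worth?

We answer them for all leaderboards that obey two rules. The \emph{record} of an account is its best validation score so far.
\begin{description}
\item[Rule 1.] The displayed score of an account changes only when its record increases.
\item[Rule 2.] At any moment, accounts with equal records have equal displayed scores.
\end{description}
We call such a leaderboard \emph{fair}. Rule 1 is the first piece of advice. Rule 2 leaves the host free to create ties in any way. Any leaderboard that displays a function of the record is fair, even if the function is random and secret.

Section \ref{sec:failure} explains how to attack every fair leaderboard, and Section \ref{sec:hidden} presents the Hidden Ladder. Section \ref{sec:complexity} states the matching bounds, which are proved in Section \ref{sec:proof}. The main finding is the term $k^{M/(2M+1)}/\sqrt n$. Under Rule 1 alone it becomes $k^{1/3}/\sqrt n$ for every $M$, so the growth of the exponent is exactly the cost of treating accounts equally.

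Several ingredients are borrowed. The attack uses the majority vote of \cite{blum}, the shift by easy examples of \cite{hardt}, and the strategy of the classical egg-dropping puzzle \cite{boardman}. The upper bound uses transcript counting \cite{blum,zheng,dwork} and a multiplicative weights predictor in the manner of Hardt and Rothblum \cite{pmw}. Rounding at random thresholds is a familiar device, for instance in reproducible learning \cite{ilps}.

\section{Fair leaderboard failure}\label{sec:failure}

This section describes the attack informally and ignores constants. The attacker wants to force an error $\epsilon\gg1/\sqrt n$.

\subsection{Record-only leaderboard is hackable}

Suppose that half of the examples are easy and the other half have random labels. By answering only part of the easy examples correctly, the attacker can set his true score as with a dial. On the other half he takes an arbitrary guess $g$. He turns the dial up in steps somewhat smaller than $1/\sqrt n$, and at each position he submits both $g$ and its opposite.

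An accurate display must move before the dial has advanced by $3\epsilon$. By Rule 1 it moves at a record. With such small steps, records are typically set by whichever of $g$ and its opposite is luckier on the validation set. So the attacker learns one useful bit, whatever number is displayed, at a cost of about $\epsilon\sqrt n$ submissions.

A vote among $B$ lucky guesses overfits by about $\sqrt{B/n}$, so $B\approx\epsilon^2n$ bits are enough. The host may recognize the vote as overfitted and display its true score. This does not help, because the vote has raised the record. A better model submitted afterwards breaks no record, and the display cannot follow it.

Each account can climb through $1/\epsilon$ windows of length $3\epsilon$. The attack therefore works when $\epsilon^2n\lesssim M/\epsilon$ and $(\epsilon\sqrt n)^3\lesssim k$.

\subsection{Fair leaderboard is hackable faster with more accounts}

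Most of those submissions are spent on finding the place where the display moves. Binary search is unavailable, since a record never comes down. An account is like an egg dropped from higher and higher floors: once it has passed the critical height, it cannot test that height again.

Rule 2 makes this height common to all accounts. The first account can climb in large steps until its display moves, the second can search that last step in smaller steps, and so on. For a fixed number $M$ of accounts, a bit now costs about $(\epsilon\sqrt n)^{1/M}$ submissions. The total is $k\approx(\epsilon\sqrt n)^{2+1/M}$, which means $\epsilon\approx k^{M/(2M+1)}/\sqrt n$.

\subsection{Rank-only leaderboard with ties is hackable}

Zheng showed that two accounts suffice to hack a leaderboard of exact ranks, and proposed ties as the remedy. Our attack limits what any rule for ties can achieve. The attacker parks one more account at the bottom of the window. In place of a change of score, he waits for the moment when a climbing account stops being tied with the parked one.

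\section{Hidden Ladder leaderboard}\label{sec:hidden}

The rounding grid of the simplified Ladder is public, so an attacker need not search for it. The Hidden Ladder (Algorithm \ref{alg:hidden}) makes him pay for the search. Only the rounding function changes.

\paragraph*{Notation.}
We write $\log$ for the logarithm in base 2 and $\ln$ for the natural one. Accounts are indexed by $i$, and $R^i$ is the score displayed for account $i$.

\begin{algorithm}[h]
\caption{Hidden Ladder with precision $\eta$\label{alg:hidden}}
For each cell $j=1,\ldots,\lceil1/\eta\rceil$, draw independently a secret rung $\theta_j$:

\qquad with probability $\frac12$, $\theta_j$ is uniform in $((j-1)\eta,\,j\eta]$;

\qquad otherwise $\theta_j=\infty$, and the cell is called empty.

Define $\phi(h):=\eta\cdot\max\left(\{0\}\cup\{j:\theta_j\le h\}\right)$. Set $R^i\leftarrow0$ for every account $i$.

\textbf{for} $t=1,2,\ldots$ \textbf{do}

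\qquad 1. Receive a classifier from an account $i$ and compute its validation score $h_t$

\qquad 2. $R^i\leftarrow\max(R^i,\phi(h_t))$

\qquad 3. Display $R^i$

\textbf{end for}
\end{algorithm}

Since $\phi$ is nondecreasing, the display is $\phi$ of the record, and the leaderboard is fair. We call this the \emph{shared} version. In the \emph{separate} version each account has its own independent rungs, which keeps Rule 1 and gives up Rule 2.

The empty cells have a purpose. If every cell held a rung, an account that came close to the top of a cell without moving would have located the rung without passing it. The attacker would gain an extra egg.

No noise is added to individual scores. Threshold tests of this kind are known not to be differentially private \cite{lyu}, so the analysis of the Shaky Ladder does not carry over. We will instead bound the number of submissions that pass a rung narrowly, and show that this number controls overfitting.

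\section{Sample complexity}\label{sec:complexity}

We work in the model of the theorem in \cite{zheng}, with labels $\pm1$. The validation set $S$ consists of $n$ independent samples from a distribution $\D$ on $\Omega\times\{-1,1\}$. One may take $\Omega=[0,1]$, in which all inputs below can be encoded. A classifier $f$ has true accuracy $R_\D(f)$ and validation accuracy $R_S(f)$.

A participant has $M$ accounts and makes at most $k$ submissions in total. At time $t$ he chooses an account $i_t$ and a classifier $f_t$, using his own coins and the scores displayed so far for his accounts. His strategy may depend on $\D$, but he has no other access to $S$. Put $h_t=R_S(f_t)$. The record of account $i$ at time $t$ is $\max\{h_{t'}:t'\le t,\ i_{t'}=i\}$, with $\max\emptyset=-\infty$. If $R^i_t$ is its displayed score, the leaderboard error is
\[
\lberr:=\max_{t,i}\left|R^i_t-\max_{t'\le t,\ i_{t'}=i}R_\D(f_{t'})\right|,
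\]
where $i$ ranges over the accounts that have submitted by time $t$.

Let $\epsilon_{\mathrm{fair}}(n,k,M)$ be the infimum of all $\epsilon$ such that some fair leaderboard has $\Pr\{\lberr\le\epsilon\}\ge0.9$ for every $\D$ and every participant. The leaderboard may be randomized, may inspect $S$ and the classifiers, and has unlimited computing power. Define $\epsilon_{\mathrm{rec}}(n,k,M)$ in the same way, requiring Rule 1 only.

\begin{thm}\label{thm:main}
For all $n,k\ge2$ and $M\ge1$,
\begin{align*}
\epsilon_{\mathrm{fair}}(n,k,M)&=\tilde\Theta\left(\min\left\{\frac{k^{M/(2M+1)}}{\sqrt n},\ \sqrt[3]{\frac Mn},\ 1\right\}\right),\\
\epsilon_{\mathrm{rec}}(n,k,M)&=\tilde\Theta\left(\min\left\{\frac{k^{1/3}}{\sqrt n},\ \sqrt[3]{\frac Mn},\ 1\right\}\right).
\end{align*}
If $k\ge M^2n$, both quantities are $\Theta\bigl(\min\{(M\log k/n)^{1/3},1\}\bigr)$, with absolute constants.
\end{thm}

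In terms of samples, a fair leaderboard with small error $\epsilon$ needs about $\min\{k^{2M/(2M+1)}\epsilon^{-2},\,M\epsilon^{-3}\}$ of them. When submissions are plentiful, the simplified Ladder is optimal, including its factors $M$ and $\log k$. When they are scarce, secret rungs help, and each new account takes back part of the gain. For fixed $M$ the cube root is reached at $k\approx n^{1/3+1/(6M)}$:
\begin{center}
\begin{tabular}{lcccc}
\hline
Accounts & $1$ & $2$ & $3$ & $M\to\infty$\\
\hline
Exponent of $k$ & $1/3$ & $2/5$ & $3/7$ & $1/2$\\
Submissions that force error $n^{-1/3}$ & $n^{1/2}$ & $n^{5/12}$ & $n^{7/18}$ & $n^{1/3}$\\
\hline
\end{tabular}
\end{center}

Theorem \ref{thm:main} rests on the next two results. In the first, $m$ is the number of accounts that search together, and $d$ is the number of bits collected per search.

\begin{thm}\label{thm:attack}
There is an absolute constant $c>0$ with the following property. Let $1\le m\le M$ and $d\ge1$ be integers, and suppose that
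\begin{equation}\label{eq:cond}
\frac2{\sqrt n}\le\epsilon\le c,\qquad
\epsilon^3n\le c\,\frac{Md}m,\qquad
(\epsilon\sqrt n)^{2+1/m}\le c\,\frac{kd}{m^22^d}.
\end{equation}
Then there are a distribution $\D$ and a deterministic participant, with $M$ accounts and at most $k$ submissions, such that the following holds with probability at least $0.99$ over $S$. Every sequence of displays that obeys Rule 1, and also Rule 2 if $m\ge2$, has $\lberr>\epsilon$.
\end{thm}

The statement covers every sequence of displays, so it applies even to a host who knows $\D$ and the attacker's strategy.

\begin{thm}\label{thm:upper}
Let $n,k\ge2$, $0<\beta<1/4$ and $\ell=\ln(2k(n+1)/\beta)$. Put $m=M$ for the shared Hidden Ladder and $m=1$ for the separate one, and take $\eta=2k^{m/(2m+1)}\sqrt{\ell/n}$. For every $\D$ and every participant, with probability at least $1-4\beta$,
\[
\lberr\le10\,\ell^{3/2}\,\frac{k^{m/(2m+1)}}{\sqrt n}.
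\]
\end{thm}

Finally, consider a leaderboard that displays only a ranking, with ties allowed. We call it fair if accounts with equal records are tied, and if the relative position of two accounts (above, tied or below) changes only when one of the two breaks its record. We call it $\epsilon$-accurate if, at all times, an account whose best true score exceeds that of another by more than $2\epsilon$ is ranked strictly above it.

\begin{cor}\label{cor:rank}
Suppose that \eqref{eq:cond} holds with $m=M$. For some $\D$, a participant with $M+1$ accounts and at most $k$ submissions ensures, with probability at least $0.99$, that no fair ranking is $\epsilon$-accurate.
\end{cor}

In particular, for large $n$ and $k\ge n$, two accounts force $\epsilon$ to be of order at least $\min\{(\log k/n)^{1/3},1\}$ under every fair rule for ties. Ranking by the simplified Ladder attains this order.

\section{Proof of Theorems}\label{sec:proof}

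\subsection{Proof of Theorem \ref{thm:attack}}

We first fix a good event for $S$. On that event the argument is deterministic, which is why the host's choices do not matter.

\paragraph*{Parameters.}
Take $c=10^{-10}$, so that $n\ge4\cdot10^{20}$. If $d>\epsilon^2n$, replace $d$ by $\lfloor\epsilon^2n\rfloor$. The third condition in \eqref{eq:cond} survives, because $d2^{-d}$ is nonincreasing on the positive integers. The new $d$ satisfies $\epsilon^3n\le2\epsilon d\le2cMd/m$. So in all cases we may assume $d\le\epsilon^2n$ and $\epsilon^3n\le2cMd/m$. Set
\[
B=\left\lceil\frac{2\cdot10^6\epsilon^2n}d\right\rceil,\qquad
A=\lceil4\sqrt B\rceil,\qquad
s=\left\lceil(192\,\epsilon\sqrt n)^{1/m}\right\rceil .
\]
Then $8\cdot10^6\le2\cdot10^6\epsilon^2n\le Bd\le3\cdot10^6\epsilon^2n\le n/1024$ and $A\le5\sqrt B$.

\paragraph*{The distribution.}
Draw independently $U$ uniform in $[0,1]$, $Y$ uniform in $\{-1,1\}$, and $W_1,\ldots,W_B$ uniform among the signed unit vectors $\pm e_1,\ldots,\pm e_d$ of $\mathbb R^d$. The input is
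\[
X=(U,\ Y\mathbf 1\{U\le\tfrac12\},\ W_1,\ldots,W_B).
\]
A sample is \emph{hard} if $U>\frac12$. Let $N$ be the number of hard samples in $S$, and write $\sumhard$ for a sum over them.

Let $a\in[0,\frac12]$, and let $g$ be a $\pm1$-valued function of $W=(W_1,\ldots,W_B)$. The classifier $f_{a,g}$ outputs $Y$ if $U\le a$, outputs $-Y$ if $a<U\le\frac12$, and outputs $g(W)$ otherwise. It is a function of $X$, and
\begin{equation}\label{eq:scores}
R_\D(f_{a,g})=a+\frac14,\qquad
R_S(f_{a,g})=F(a)+\frac1{2n}\sumhard Yg(W),
\end{equation}
where $F(a):=\frac1n\#\{\text{samples with }U\le a\}+\frac N{2n}$.

Put $Z_b=\sumhard YW_b\in\mathbb Z^d$. For $\sigma=(\sigma_1,\ldots,\sigma_B)$ with $\sigma_b\in\{-1,1\}^d$, put $T_\sigma=\sum_b\langle\sigma_b,W_b\rangle$. Let $\clip$ be the projection onto $[-A,A]$.

\begin{lem}\label{lem:good}
With probability at least $0.99$, all of the following hold.
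\begin{enumerate}
\item[(a)] $F(\frac14)\ge\frac12-\epsilon$ and $R_S(f_{1/4+6\epsilon,\,1})\le\frac12+7\epsilon$.
\item[(b)] Every interval in $[0,\frac12]$ of length at most $1/(64\sqrt n)$ contains at most $\sqrt n/16$ of the sampled values of $U$.
\item[(c)] $\sum_b\|Z_b\|_1\ge B\sqrt{nd}/4$.
\item[(d)] For every $\sigma$, $\ \sumhard Y\,(T_\sigma-\clip T_\sigma)\le B\sqrt{nd}/16$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\epsilon^2n\ge4$, Hoeffding's inequality shows that (a) fails with probability at most $2e^{-8}$.

For (b), cover $[0,\frac12]$ by at most $32\sqrt n+1$ consecutive intervals of length $1/(64\sqrt n)$. By the Chernoff bound, each contains more than twice its expected count $\sqrt n/64$ with probability at most $e^{-\sqrt n/192}$. An interval as in (b) is covered by two of them.

We have $N\ge n/3$ except with probability $e^{-n/18}$. For (c) and (d), condition on all values of $U$ and $Y$, with $N\ge n/3$.

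A coordinate $\zeta$ of $Z_b$ has $\E\zeta^2=\mu:=N/d\ge1$ and $\E\zeta^4\le\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\E|\zeta|\ge(\E\zeta^2)^{3/2}/(\E\zeta^4)^{1/2}\ge\sqrt\mu/2$. Hence $\E\|Z_b\|_1\ge\sqrt{nd/12}>0.28\sqrt{nd}$. The sum in (c) depends on $NB$ independent vectors, each of which can change it by at most 2. By McDiarmid's inequality, (c) fails with probability at most $\exp(-0.03^2Bd/2)$.

For (d), fix $\sigma$. On each hard sample, $T_\sigma$ is a sum of $B$ independent uniform signs. Thus $\rho=Y(T_\sigma-\clip T_\sigma)/\sqrt B$ is symmetric, and $\Pr\{|\rho|>v\}\le2e^{-(4+v)^2/2}\le2e^{-8-4v}$ for $v\ge0$. It follows that
\[
\E(\cosh\rho-1)=\int_0^\infty\sinh v\,\Pr\{|\rho|>v\}\,dv\le\frac{2e^{-8}}{15}<2^{-14}.
\]
For $0\le\lambda\le1$ we get $\E e^{\lambda\rho}=\E\cosh\lambda\rho\le1+2^{-14}\lambda^2$. With $\lambda=32\sqrt{Bd/n}\le1$, Markov's inequality yields
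\[
\Pr\Bigl\{\sumhard\rho>\sqrt{nBd}/16\Bigr\}\le\exp(-2Bd+Bd/16).
\]
There are $2^{Bd}$ choices of $\sigma$, so (d) fails with probability at most $e^{-Bd}$. The failure probabilities add up to less than $0.01$.
\end{proof}

From now on, assume (a)--(d). Suppose, for a contradiction, that the displays obey the rules and $\lberr\le\epsilon$.

\paragraph*{The search.}
Form $\lfloor M/m\rfloor$ groups of $m$ accounts, and place $\lfloor1/(12\epsilon)\rfloor$ consecutive windows of length $3\epsilon$ in $[0,\frac14]$. The number of pairs (group, window) is at least $M/(48m\epsilon)$, while $B\le3\cdot10^6\epsilon^2n/d\le6\cdot10^6cM/(m\epsilon)$. We can therefore give each round $b=1,\ldots,B$ its own pair, so that every group uses its windows in increasing order.

In round $b$, to \emph{probe} $a$ means to submit the $2^d$ classifiers $f_{a,g}$ with $g=\langle\xi,W_b\rangle$ and $\xi\in\{-1,1\}^d$. By \eqref{eq:scores}, their validation scores are $F(a)+\langle\xi,Z_b\rangle/(2n)$. The best of these is
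\[
G(a):=F(a)+\|Z_b\|_1/(2n),
\]
which is nondecreasing in $a$. The round is given in Algorithm \ref{alg:round}.

\begin{algorithm}[h]
\caption{Round $b$, with accounts $1,\ldots,m$ and window $[a_0,a_0+3\epsilon]$\label{alg:round}}
1. Set $a\leftarrow a_0$. All $m$ accounts probe $a$. Let $r$ be the display of account 1.

2. \textbf{for} stage $i=1,\ldots,m$, with $\delta_i=3\epsilon/s^i$, \textbf{repeat} the following pass:

\qquad Account $i$ probes $a+\delta_i$. If its display now differs from $r$, the stage ends.

\qquad Otherwise accounts $i+1,\ldots,m$ probe $a+\delta_i$, and $a\leftarrow a+\delta_i$.

\quad\ (The participant gives up if a stage has not ended after $s$ passes.)

3. Let $\sigma_b$ be the vector $\xi$ at which the display of account $m$ first moved in its last probe.

4. All $m$ accounts probe $a_0+3\epsilon$.
\end{algorithm}

\begin{lem}\label{lem:round}
In every round, each stage ends within $s$ passes, all probes lie in the window, and $\langle\sigma_b,Z_b\rangle\ge\|Z_b\|_1-\sqrt n/8$.
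\end{lem}

\begin{proof}
Assume by induction that the accounts of the group enter the round with a common record $H$, and have made no probe above $a_0$. During the round, an account whose highest completed probe is at $a$ has record $\max(H,G(a))$. By Rule 2, accounts at the same position have the same display. By Rule 1, an idle account keeps its display. So before each pass of stage $i$, the accounts $i,\ldots,m$ are all at $a$ and all display $r$.

The $s$-th pass of stage 1, if it is reached, probes $a_0+3\epsilon$. The best true score of account 1 is then $3\epsilon$ higher than after Step 1. The number $r$ cannot be within $\epsilon$ of both values, so the stage ends.

When stage $i>1$ begins, account $i-1$ rests at $a+\delta_{i-1}$ with a display different from $r$. Since $s\delta_i=\delta_{i-1}$, the $s$-th pass, if it is reached, brings account $i$ to that same position. Its display then differs from $r$, and the stage ends. In particular no probe leaves the window, and Step 4 restores a common record.

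Just before its last probe in Step 2, account $m$ has a record of at least $G(a)$. By Rule 1, the submission that moves its display beats this record:
\[
F(a+\delta_m)+\frac{\langle\sigma_b,Z_b\rangle}{2n}>F(a)+\frac{\|Z_b\|_1}{2n}.
\]
The choice of $s$ gives $\delta_m\le1/(64\sqrt n)$, so (b) gives $2n(F(a+\delta_m)-F(a))\le\sqrt n/8$. For $m=1$, Rule 2 was not used.
\end{proof}

\paragraph*{The vote.}
Let $\sigma$ collect the vectors found in the $B$ rounds. By Lemma \ref{lem:round} and (c),
\[
\sumhard YT_\sigma=\sum_b\langle\sigma_b,Z_b\rangle\ge\frac{B\sqrt{nd}}8 .
\]
The host has influenced $\sigma$, but (d) holds for every $\sigma$. Hence $\sumhard Y\clip T_\sigma\ge B\sqrt{nd}/16$.

For each of the $2A$ half-integers $\tau\in(-A,A)$, let $g_\tau=\operatorname{sign}(T_\sigma-\tau)$. Since $T_\sigma$ is an integer, the average of these functions is exactly $(\clip T_\sigma)/A$. So some $\tau$ has $\sumhard Yg_\tau\ge\sqrt{nBd}/80$. By \eqref{eq:scores} and (a),
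\[
R_S(f_{1/4,\,g_\tau})\ge\frac12-\epsilon+\frac1{160}\sqrt{\frac{Bd}n}>\frac12+7\epsilon .
\]

The participant submits all $2A$ classifiers $f_{1/4,\,g_\tau}$ from one account. Its best true score is now $\frac12$, and its record exceeds $\frac12+7\epsilon$. From the same account he finally submits $f_{1/4+6\epsilon,\,1}$. By (a) this breaks no record, so the display stays where it is. But the best true score rises by $6\epsilon$, which contradicts $\lberr\le\epsilon$.

\paragraph*{The budget.}
A round has at most $2m+m^2s\le3m^2s$ probes, and the vote takes $2A+1\le B$ submissions. As $s\le193(\epsilon\sqrt n)^{1/m}$, the number of submissions is at most
\begin{equation}\label{eq:budget}
4m^2s2^dB\le2.4\cdot10^9\,\frac{m^22^d}d\,(\epsilon\sqrt n)^{2+1/m}\le\frac k4 .
\end{equation}
This proves Theorem \ref{thm:attack}.\qed

\begin{proof}[Proof of Corollary \ref{cor:rank}]
There is one group. Add an account 0 that takes part only in Steps 1 and 4, and read ``displays $r$'' as ``is tied with account 0''. Suppose that the ranking is fair and $\epsilon$-accurate.

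Accounts at the same position have equal records. They are therefore tied, and stand in the same relation to account 0. As account 0 is idle in Step 2, the relation of another account to it changes only when that account breaks its record. Stage 1 ends within $s$ passes because $3\epsilon>2\epsilon$. These are the three facts used in Lemma \ref{lem:round}, so its conclusion holds.

Account 1 submits the votes, and then account 0 submits $f_{1/4+3\epsilon,\,1}$. Account 1 must be strictly below account 0 before its final submission, and strictly above it afterwards. That submission breaks no record, which is a contradiction. By \eqref{eq:budget}, the $2^{d+1}B+1$ additional submissions fit in the budget.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Write
\[
\gamma=\sqrt{\ell/n},\qquad\kappa=k^{m/(2m+1)},\qquad p=\kappa^{-1/m},\qquad L=\lceil2\ell\rceil .
\]
Then $\eta=2\gamma\kappa$, $p\le1$, $p^m=2\gamma/\eta$, $pk=\kappa^2$ and $L+1\le3\ell$. In the separate version, $\phi$ and $\theta_j$ refer to the submitting account, and we assign $k$ independent sets of rungs to the accounts in order of first use. In both versions there are at most $kn$ cells, and each cell is used by at most $m$ accounts.

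Call submission $t$ \emph{narrow} if it raises the display of its account to some $j\eta$, and $\theta_j>h_t-2\gamma$. Let $\nu$ be the number of narrow submissions. The first lemma says that egg-dropping is essentially the best way to produce them, even for a participant who knows $S$.

\begin{lem}\label{lem:narrow}
Fix $S$ and the participant's coins. With probability at least $1-2\beta$ over the rungs, $|\phi(h)-h|\le L\eta$ for all $h\in[0,1]$, and $\nu\le11\ell^2\kappa^2$.
\end{lem}

\begin{proof}
Except with probability $kn2^{-L}\le\beta$, no $L$ consecutive cells are empty. In that case $h-L\eta\le\phi(h)\le h+\eta$ for all $h\in[0,1]$.

A \emph{test} of cell $j$ at height $h$ has three possible outcomes: a miss if $\theta_j>h$, a narrow hit if $h-2\gamma<\theta_j\le h$, and a wide hit if $\theta_j\le h-2\gamma$. The leaderboard can be run by tests. When an account displaying $j_0\eta$ obtains the score $h$, test the cells $\lceil h/\eta\rceil,\lceil h/\eta\rceil-1,\ldots,j_0+1$ at height $h$, and stop at the first hit. If cell $j$ is hit, the new display is $j\eta$. If there is no hit, the display is unchanged.

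Narrow submissions are exactly those that end in a narrow hit. An account never again tests a cell it has hit. So a cell is hit at most $m$ times, and at most $m-1$ times before any given test of it. If no $L$ consecutive cells are empty, there are at most $K:=(L+1)k$ tests in all.

Each test is determined by the earlier outcomes, and each outcome restricts a single rung. Given the outcomes so far, every rung therefore follows its prior law conditioned on some set. For a given cell, let $\pi$ be the prior probability of that set, and let $b$ be the number of hits so far. Define the potential of the cell by
\[
V=\begin{cases}
0&\text{if }b=0,\\
1&\text{if it has had a narrow hit},\\
\min\{1,\ p^b/(2\pi)\}&\text{otherwise}.
\end{cases}
\]
We claim that a test of the cell changes $V$ to a value $V'$ with
\begin{equation}\label{eq:drift}
\E[V'\mid\text{earlier outcomes}]\le V+2p .
\end{equation}
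This is clear if $V=1$. Otherwise put $v=p^b/(2\pi)$. If $b\ge1$, then $v=V<1$. If $b=0$, the cell may still be empty, so $\pi\ge\frac12$ and again $v\le1$. An outcome that leaves prior probability $\pi'>0$ has conditional probability $\pi'/\pi$. The three outcomes contribute to the expectation as follows.
\begin{itemize}
\item A miss contributes $0$ if $b=0$, and at most $\frac{\pi'}\pi\cdot\frac{p^b}{2\pi'}=v$ if $b\ge1$. In both cases this is at most $V$.
\item A wide hit contributes at most $\frac{\pi'}\pi\cdot\frac{p^{b+1}}{2\pi'}=pv\le p$.
\item A narrow hit has $\pi'\le\frac{2\gamma}{2\eta}=\frac{p^m}2$. It contributes at most $\frac{p^m}{2\pi}=p^{m-b}v\le p$, since $b\le m-1$.
\end{itemize}
This proves \eqref{eq:drift}.

The product of $1+V$ over all cells starts at 1. By \eqref{eq:drift}, each test multiplies its expectation by at most $1+2p$. If $\nu_0$ cells receive a narrow hit during the first $K$ tests, it follows that $\E\,2^{\nu_0}\le e^{2pK}$. So with probability at least $1-\beta$,
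\[
\nu_0\le\frac{2pK+\ln(1/\beta)}{\ln2}\le\frac{6\ell\kappa^2+\ell}{\ln2}\le11\ell\kappa^2 .
\]
On both good events we have $\nu\le m\nu_0$, which settles the case $m\le\ell$. If $m>\ell$, then $m>\ln k$, and $\nu\le k=\kappa^2k^{1/(2m+1)}\le2\kappa^2$.
\end{proof}

The counting arguments of \cite{blum,zheng} pay for every move of the display. We want to pay only for narrow moves. The other moves can be reproduced by anyone who predicts $h_t$ within $\gamma$. The true score is not a good enough prediction, because overfitting may reach $\kappa\gamma$. We therefore use a predictor that learns from its mistakes. Each mistake raises the likelihood of $S$ by more than it costs to write down, and so mistakes cannot outnumber narrow submissions.

\begin{lem}\label{lem:compress}
Fix the rungs and the participant's coins. With probability at least $1-2\beta$ over $S$,
\[
\max_t|R_S(f_t)-R_\D(f_t)|\le\gamma\sqrt{\nu+\tfrac12}.
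\]
\end{lem}

\begin{proof}
A \emph{list} $\Lambda$ is a set of pairs $(t,h)$ with distinct times $t\le k$ and with $h\in\{0,\frac1n,\ldots,1\}$. There are at most $(k(n+1))^u=(\beta e^\ell/2)^u$ lists of size $u$.

Given $\Lambda$, a decoder simulates the competition without $S$. It keeps a distribution $Q$, initially $\D$. At time $t$ it obtains an account $i$ and a classifier $f$ from the simulated participant, and computes the accuracy $\hat h_t=R_Q(f)$ under $Q$.
\begin{itemize}
\item If $t$ is not listed, it sets $R^i\leftarrow\max(R^i,\phi(\hat h_t-\gamma))$.
\item If $(t,h)$ is listed, it sets $R^i\leftarrow\max(R^i,\phi(h))$. It then replaces $Q$ by the distribution $Q'$ with $\frac{dQ'}{dQ}(x,y)\propto\exp(\lambda\mathbf 1\{f(x)=y\})$, where $\lambda=4(h-\hat h_t)$.
\end{itemize}
The simulated classifiers and the final distribution $Q_\Lambda$ depend only on $\Lambda$. Consider the two statements
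\begin{align}
\sum_{(x,y)\in S}\ln\frac{dQ_\Lambda}{d\D}(x,y)&\le\ell\,|\Lambda|&&\text{for every }\Lambda,\label{eq:lik}\\
|R_S(f)-R_\D(f)|&\le\gamma\sqrt{(|\Lambda|+1)/2}&&\text{for every }\Lambda\text{ and every }f\text{ simulated from it}.\label{eq:gen}
\end{align}
For the empty list \eqref{eq:lik} is trivial. For any other list the likelihood ratio of $S$ has mean 1. By Markov's inequality, \eqref{eq:lik} fails with probability at most $\sum_{u\ge1}(\beta/2)^u\le\beta$. By Hoeffding's inequality, \eqref{eq:gen} fails with probability at most $2ke^{-\ell}\sum_{u\ge0}(\beta/2)^u\le\beta$. Assume that both hold.

Now build a list from the real competition, in order of time and alongside the decoder. Include $(t,h_t)$ exactly when submission $t$ is narrow or $|h_t-\hat h_t|>\gamma$. We check by induction that the decoder reproduces the real displays, and hence the real classifiers. At a listed time this is immediate. At any other time,
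\[
h_t-2\gamma\le\hat h_t-\gamma\le h_t .
\]
If the real display does not rise, neither does the simulated one, since $\phi$ is nondecreasing. If it rises to $j\eta$, then $\theta_j\le h_t-2\gamma$, because the submission is not narrow. Thus $\phi(\hat h_t-\gamma)=j\eta$ as well.

It remains to bound the size of this list. At a listed time, Hoeffding's lemma gives $\ln\E_Q\exp(\lambda\mathbf 1\{f_t(X)=Y\})\le\lambda\hat h_t+\lambda^2/8$. Therefore
\[
\sum_{(x,y)\in S}\ln\frac{dQ'}{dQ}(x,y)\ge n\left(\lambda(h_t-\hat h_t)-\frac{\lambda^2}8\right)=2n(h_t-\hat h_t)^2 .
\]
This gain is always nonnegative. It exceeds $2n\gamma^2=2\ell$ at each of the $|\Lambda|-\nu$ listed times that are not narrow. The gains add up to the left side of \eqref{eq:lik}, so
\[
2\ell(|\Lambda|-\nu)\le\ell|\Lambda| .
\]
Hence $|\Lambda|\le2\nu$, and \eqref{eq:gen} gives the claim.
\end{proof}

The sample, the rungs and the coins are independent, so the conclusions of both lemmas hold together with probability at least $1-4\beta$. Each display is $\phi$ of a record. Consequently
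\[
\lberr\le L\eta+\gamma\sqrt{\nu+\tfrac12}\le6\ell\kappa\gamma+4\ell\kappa\gamma=10\,\ell^{3/2}\frac\kappa{\sqrt n}.
\]
This proves Theorem \ref{thm:upper}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Zheng's theorem \cite{zheng} states that the simplified Ladder with precision $\eta$ satisfies
\[
\Pr\{\lberr>\eta\}\le\exp\left(-\frac{\eta^2n}2+\Bigl(\frac M\eta+1\Bigr)\log2k+1\right).
\]
That leaderboard is fair, and so is a constant display. Thus $\epsilon_{\mathrm{rec}}\le\epsilon_{\mathrm{fair}}=O(\min\{(M\log k/n)^{1/3},1\})$. Theorem \ref{thm:upper} with $\beta=1/40$ gives the remaining upper bounds.

For the lower bounds, note first that every leaderboard has error $\Omega(1/\sqrt n)$, since scoring one constant classifier amounts to estimating the bias of a coin. This covers the cases in which the $\epsilon$ chosen below is smaller than $2/\sqrt n$.

For $\epsilon_{\mathrm{fair}}$, apply Theorem \ref{thm:attack} with $d=1$, $m=\min\{M,\lceil\ln k\rceil\}$ and
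\[
\epsilon=\min\left\{c,\ \sqrt[3]{\frac{cM}{mn}},\ \frac1{\sqrt n}\left(\frac{ck}{2m^2}\right)^{m/(2m+1)}\right\}.
\]
If $m<M$, then $m\ge\ln k$, and $k^{m/(2m+1)}\ge e^{-1/4}\sqrt k\ge e^{-1/4}k^{M/(2M+1)}$. So $\epsilon$ is within a factor $O(m)=O(\log k)$ of the claimed rate. For $\epsilon_{\mathrm{rec}}$, use the same formula with $m=1$.

Finally, let $k\ge M^2n$, and take $m=1$ and $d=\lceil\frac12\log k\rceil$. Then $k/2^d\ge\sqrt k/2\ge M\sqrt n/2$. Hence $\epsilon=\min\{c,(cMd/(2n))^{1/3}\}$ meets all the upper constraints in \eqref{eq:cond}, and $\epsilon_{\mathrm{rec}}=\Omega(\min\{(M\log k/n)^{1/3},1\})$.\qed

\section{Discussion}

Zheng argued that a host who wants to resist hacking is led to something like the Ladder. Our results give this a precise form. Once the first piece of advice is accepted and submissions are plentiful, no leaderboard beats the simplified Ladder by more than a constant factor. The same advice is what forces the cubic sample complexity, so the better rates of \cite{hardt,gribelyuk} are available only to leaderboards that sometimes move without a new record. A host who wants to stay fair can still gain a polynomial factor by hiding the rungs, provided that both submissions and accounts are limited.

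The results are worst-case statements, and the constants in the attack are far from practical. The attacker must be able to predict a constant fraction of the labels, so we claim nothing about a hacker who knows nothing of the task. The upper bound assumes, like the theorem of \cite{zheng}, that the participant learns about $S$ only from the displays. If he also uses the scores of other teams, their accounts and submissions must be counted in $M$ and $k$.

Two gaps remain. We have not determined the logarithmic factors for $k<M^2n$. For fair leaderboards that show only the ranks of a fixed number $M\ge2$ of accounts, Corollary \ref{cor:rank} and Theorem \ref{thm:upper} place the exponent of $k$ between $(M-1)/(2M-1)$ and $M/(2M+1)$. We do not know whether hiding the scores always costs the attacker one account.

\end{document}
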